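\documentclass[reprint,aps,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Relaxation rates without detailed balance are averages of those with it}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A theorem of Ichiki and Ohzeki states that the slowest mode of a Markov process violating the detailed balance condition decays at least as fast as that of its symmetric part. We prove it by one change of basis and one weighted average. No determinant inequality, variational principle, or Perron-Frobenius theorem is invoked, and neither irreducibility nor diagonalizability is assumed. The proof pares down the classical Rayleigh-quotient argument: it has fewer prerequisites, but the same mechanism. The same average also yields the two determinant inequalities of the original work and decides when the acceleration is strict.
\end{abstract}

\maketitle

The cost of a Markov chain Monte Carlo simulation depends on how quickly the chain forgets its initial state. Traditional algorithms~\cite{Metropolis} obey the detailed balance condition (DBC), although the weaker balance condition (BC) already keeps the target distribution stationary. Algorithms that obey only BC have been found to converge faster~\cite{SuwaTodo,Turitsyn}. Ichiki and Ohzeki~\cite{IO} gave a general explanation: the spectral gap of a process is never smaller than that of its symmetric part, which satisfies DBC. They proved this by comparing two characteristic polynomials with the Ostrowski-Taussky inequality.

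Other routes to the gap inequality are known, and some are older. Fill~\cite{Fill} bounded the distance from stationarity in terms of the symmetric part. Montenegro~\cite{Montenegro} deduced the eigenvalue inequality from such a bound and noted that it is contained in work of Chung~\cite{Chung}. Versions for diffusions and general Markov processes appear in Refs.~\cite{Hwang,ReyBellet}. The shortest proof we know is the Rayleigh-quotient argument, written out by Kaiser, Jack, and Zimmer~\cite{Kaiser} and most concisely by Kolchinsky, Ohga, and Ito~\cite{Kolchinsky}. It has four ingredients. The Perron-Frobenius theorem makes the second eigenvalue nonzero. Its eigenvector is then shown to be orthogonal to the stationary state. The real part of the eigenvalue is written as a quadratic form of the symmetric part. Finally, this form is bounded by the Courant-Fischer variational principle.

In this paper we keep only the third ingredient, which goes back to Bendixson~\cite{Bendixson}. We apply it in the basis that diagonalizes the symmetric part, a basis also used in Ref.~\cite{IO}. The stationary state then drops out before any mode is chosen, and all that remains of the variational principle is that an average cannot exceed its largest term. The only theorem needed, beyond the existence of eigenvalues, is that a real symmetric matrix has an orthonormal eigenbasis.

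Let a system with $N\ge2$ states jump from $j$ to $i\neq j$ at rate $q_{ij}\ge0$, so that $dP_i/dt=\sum_{j(\neq i)}(q_{ij}P_j-q_{ji}P_i)$. BC means that the right-hand side vanishes at the target distribution $P_i=\pi_i>0$. In the notation of Ref.~\cite{IO}, the vector $R_i=P_i/\sqrt{\pi_i}$ obeys $dR/dt=WR$, with $W_{ij}=q_{ij}\sqrt{\pi_j/\pi_i}$ for $i\neq j$ and $W_{ii}=-\sum_{j(\neq i)}q_{ji}$. Put $S=(W+W^{\rm T})/2$ and $\Gamma=(W-W^{\rm T})/2$. DBC is the condition $\Gamma=0$. For the unit vector $u_i=\sqrt{\pi_i}$, BC gives $Wu=0$ and conservation of probability gives $W^{\rm T}u=0$. Hence
\begin{equation}
Su=\Gamma u=0.\label{eq:u}
\end{equation}
Zero is the largest eigenvalue of $S$. Indeed, for a real vector $x_i=\sqrt{\pi_i}f_i$, expanding the square and using BC shows that
\begin{equation}
x^{\rm T}Sx=-\frac12\sum_{i\neq j}q_{ij}\pi_j(f_i-f_j)^2\le0.\label{eq:dirichlet}
\end{equation}

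List the eigenvalues $\lambda_n^W$ of $W$ and $\lambda_n^S$ of $S$, with algebraic multiplicity, in order of decreasing real part. The theorem to be proved is
\begin{equation}
{\rm Re}\,\lambda_2^W\le\lambda_2^S.\label{eq:main}
\end{equation}
We take two steps. (A) Apart from one zero, the eigenvalues of $W$ are those of a matrix $M=\Lambda+G$, where $\Lambda={\rm diag}(\lambda_2^S,\dots,\lambda_N^S)$ and $G$ is real and antisymmetric. (B) The real part of each eigenvalue of $M$ is a weighted average of $\lambda_2^S,\dots,\lambda_N^S$.

We begin with a lemma. For a matrix $M$ of this form and any complex vector $c=(c_2,\dots,c_N)^{\rm T}$,
\begin{equation}
{\rm Re}\,(c^\dagger Mc)=\sum_{n=2}^N|c_n|^2\lambda_n^S.\label{eq:lemma}
\end{equation}
The right-hand side is $c^\dagger\Lambda c$. The remaining term $c^\dagger Gc$ has no real part, since its complex conjugate is $c^\dagger G^{\rm T}c=-c^\dagger Gc$.

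To prove (A), diagonalize $S$ by a real orthogonal matrix $O$ with first column $u$, keeping the eigenvalues in order. The matrix $O^{\rm T}\Gamma O$ is antisymmetric. Its first column vanishes by Eq.~(\ref{eq:u}), and so does its first row. Thus
\begin{equation}
O^{\rm T}WO=\begin{pmatrix}0&0\\0&\Lambda+G\end{pmatrix}.\label{eq:block}
\end{equation}

To prove (B), let $Mc=\lambda c$ with $c^\dagger c=1$. The lemma reads
\begin{equation}
{\rm Re}\,\lambda=\sum_{n=2}^N|c_n|^2\lambda_n^S\le\lambda_2^S.\label{eq:average}
\end{equation}
So at least $N-1$ of the $N$ eigenvalues of $W$ have real part at most $\lambda_2^S$. This is Eq.~(\ref{eq:main}), and the proof is complete.

The rest of the paper concerns refinements that the theorem does not need. From now on the process is irreducible, as in Ref.~\cite{IO}. The sum in Eq.~(\ref{eq:dirichlet}) then vanishes only for constant $f$. Hence $\lambda_2^S<0$, and the eigenvalues of $M$ are exactly $\lambda_2^W,\dots,\lambda_N^W$.

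First, equality holds in Eq.~(\ref{eq:main}) if and only if the complex eigenspace of $S$ for $\lambda_2^S$ contains an eigenvector of $\Gamma$. Equality in Eq.~(\ref{eq:average}) forces $c_n=0$ whenever $\lambda_n^S<\lambda_2^S$. Then $\Lambda c=\lambda_2^Sc$ and $Gc=(\lambda-\lambda_2^S)c$. Conversely, such a common eigenvector of $\Lambda$ and $G$ is an eigenvector of $M$ that gives equality in Eq.~(\ref{eq:average}). This is the finite-state counterpart of the criterion of Hwang, Hwang-Ma, and Sheu for diffusions~\cite{Hwang}.

Second, the lemma recovers the determinant inequalities called (I) and (II) in Ref.~\cite{IO}. We show that, for complex $z$ with $a={\rm Re}\,z>\lambda_2^S$,
\begin{equation}
\prod_{k=2}^N|z-\lambda_k^W|\ge\prod_{n=2}^N(a-\lambda_n^S),\label{eq:det}
\end{equation}
with equality if and only if $z$ is real and $\Gamma=0$. The device is the one behind Fan's majorization theorem~\cite{Fan}. Schur's theorem~\cite{Horn} says that every complex square matrix is unitarily similar to an upper triangular matrix, with the eigenvalues on the diagonal in any prescribed order. Choose such a form $T=U^\dagger MU$ with $T_{kk}=\lambda_k^W$, and put $p_{nk}=|U_{nk}|^2$. Each row and each column of $(p_{nk})$ sums to one. Applied to the $k$th column of $U$, the lemma gives ${\rm Re}\,\lambda_k^W=\sum_np_{nk}\lambda_n^S$. By the weighted inequality of arithmetic and geometric means,
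\begin{equation}
|z-\lambda_k^W|\ge\sum_np_{nk}(a-\lambda_n^S)\ge\prod_n(a-\lambda_n^S)^{p_{nk}}.\label{eq:amgm}
\end{equation}
Multiplying over $k$ gives Eq.~(\ref{eq:det}).

Equality in Eq.~(\ref{eq:det}) requires equality in both parts of Eq.~(\ref{eq:amgm}) for every $k$. The first part gives ${\rm Im}\,\lambda_k^W={\rm Im}\,z$. Since ${\rm tr}\,M$ is real, $z$ and all $\lambda_k^W$ are then real. The second part makes every column of $U$ an eigenvector of $\Lambda$, so $T+T^\dagger=2U^\dagger\Lambda U$ is diagonal. The triangular matrix $T$ is therefore real and diagonal. Hence $M$ is Hermitian and $\Gamma=0$. The converse is immediate.

At $z=0$, Eq.~(\ref{eq:det}) is inequality (I), which compares the slopes of the two characteristic polynomials at the origin. Here $\prod_k|\lambda_k^W|=\prod_k(-\lambda_k^W)$, because the eigenvalues of $M$ are negative or occur in conjugate pairs. For $\lambda_2^S<a<0$, Eq.~(\ref{eq:det}) reads $|\det(zE-W)/z|\ge\det(aE-S)/a$, where $E$ is the identity matrix. This is inequality (II). The last denominator is printed in Ref.~\cite{IO} as the complex variable itself, but the derivation there gives its real part.

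Three states suffice to illustrate these results. For $\delta\ge0$ and $|\gamma|\le1$, take $q_{21}=1+\delta+\gamma$, $q_{12}=1+\delta-\gamma$, $q_{32}=q_{13}=1+\gamma$, and $q_{23}=q_{31}=1-\gamma$. The uniform distribution satisfies BC, and $S$ does not depend on $\gamma$. In the basis $(1,1,-2)/\sqrt6$, $(1,-1,0)/\sqrt2$,
\begin{equation}
M=\begin{pmatrix}-3&\sqrt3\,\gamma\\-\sqrt3\,\gamma&-3-2\delta\end{pmatrix},
\end{equation}
so that $\lambda_2^S=-3$ and $\lambda_{2,3}^W=-3-\delta\pm\sqrt{\delta^2-3\gamma^2}$. If $\delta>0$, every $\gamma\neq0$ strictly widens the gap. At $\delta=\sqrt3\,|\gamma|>0$ the matrix $W$ is not diagonalizable, a case excluded in Ref.~\cite{IO} but covered here. If $\delta=0$, then ${\rm Re}\,\lambda_2^W=\lambda_2^S$ for every $\gamma$, as for the directed cycle in Ref.~\cite{Montenegro}. Thus Eq.~(\ref{eq:main}), which is the formal claim of Ref.~\cite{IO}, cannot be made strict. The word ``faster'' in that paper has to be understood as ``at least as fast.''

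To conclude, each decay rate of a process without DBC is a weighted average of the decay rates of its symmetric part, and so cannot fall below the smallest of them. Compared with the original proof, this removes the determinants and the assumption of a complete set of eigenvectors. Compared with the Rayleigh-quotient proof, it removes two quoted theorems and the separate orthogonality argument. The second gain is modest. For a reader who takes those theorems for granted, the two proofs have about the same length, and we do not claim an argument independent of Bendixson's idea.

Like the original theorem, the result compares $W$ only with its own symmetric part. It makes no statement about other reversible algorithms for the same target distribution, which may be more efficient~\cite{SakaiHukushima}. Equation~(\ref{eq:average}) does show what a useful $\Gamma$ must achieve: it must give every mode of $M$ substantial weight on the fast modes of $S$. The argument does not say how best to do so while keeping all transition rates nonnegative.

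\begin{thebibliography}{99}
\bibitem{Metropolis} N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, J. Chem. Phys. {\bf 21}, 1087 (1953).
\bibitem{SuwaTodo} H. Suwa and S. Todo, Phys. Rev. Lett. {\bf 105}, 120603 (2010).
\bibitem{Turitsyn} K. S. Turitsyn, M. Chertkov, and M. Vucelja, Physica D {\bf 240}, 410 (2011).
\bibitem{IO} A. Ichiki and M. Ohzeki, Phys. Rev. E {\bf 88}, 020101(R) (2013), arXiv:1306.6131.
\bibitem{Fill} J. A. Fill, Ann. Appl. Probab. {\bf 1}, 62 (1991).
\bibitem{Montenegro} R. Montenegro, arXiv:math/0604362, Theorem 3.2 and Example 3.3.
\bibitem{Chung} F. Chung, Ann. Comb. {\bf 9}, 1 (2005).
\bibitem{Hwang} C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, Ann. Appl. Probab. {\bf 15}, 1433 (2005), Theorem 1.
\bibitem{ReyBellet} L. Rey-Bellet and K. Spiliopoulos, arXiv:1601.08118, Lemma 1.
\bibitem{Kaiser} M. Kaiser, R. L. Jack, and J. Zimmer, arXiv:1611.06509, Proposition 2.1.
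\bibitem{Kolchinsky} A. Kolchinsky, N. Ohga, and S. Ito, arXiv:2304.01714, Appendix C\,2.
\bibitem{Bendixson} I. Bendixson, Acta Math. {\bf 25}, 359 (1902).
\bibitem{Fan} K. Fan, Proc. Natl. Acad. Sci. USA {\bf 36}, 31 (1950).
\bibitem{Horn} R. A. Horn and C. R. Johnson, {\it Matrix Analysis}, 2nd ed. (Cambridge University Press, New York, 2013), Sec. 2.3.
\bibitem{SakaiHukushima} Y. Sakai and K. Hukushima, arXiv:1511.08100.
\end{thebibliography}

\end{document}
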